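# ONE RATIO SUFFICES: A SHORT PROOF OF MINIMAX RECOVERY FOR MGDA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few Gram-vector products do not identify the matrix that multiple gradient descent (MGDA) optimizes over. The main theorem of *ParetoTrace* (Anonymous, 2026) describes every matrix that fits such products, the range of their MGDA optima, and the minimax regret. Its proof finds the range through a penalty limit, a second argument for an infinite endpoint, and continuity of an optimal value. We replace all three by one formula. For any prescribed value in the range, the maximum of a single ratio gives a consistent matrix whose optimum is exactly that value. The rest follows from expanding a square, one regret calculation and one convexity inequality. The proof covers the whole theorem, including singular sketches and the infinite endpoint. Beyond linear algebra it needs only the extreme value theorem.

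## 1 INTRODUCTION

Training on several objectives requires a rule for combining their gradients $G=[g_1,\dots,g_M]$. MGDA takes the shortest vector in their convex hull (Fliege & Svaiter, 2000; Désidéri, 2012). Its weights minimize $\lambda^\top K\lambda$ over the probability simplex $\Delta_M$, where $K=G^\top G$.

Suppose $K$ has been seen only through some matrix-vector products. Theorem 1 of Anonymous (2026), which we call *the source*, shows that two computable numbers $L_{\mathrm{sk}}\le U_{\mathrm{sk}}$ bracket the optimum sharply. Their difference is the minimax additive regret, and their quotient is the minimax relative factor.

The substantial claim is sharpness. The source adds a penalty to the unobserved directions, lets its weight grow, and follows the optimum. We reverse the order: fix the optimum and solve for the weight. At each point of the simplex the objective is affine in the weight, so solving takes one division and one maximum.

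**Contributions.**

- **A formula in place of a limit.** Proposition 1 gives a consistent Gram with any prescribed optimum in $[L_{\mathrm{sk}},U_{\mathrm{sk}})$. It treats finite and infinite $U_{\mathrm{sk}}$ together.
- **A complete proof with fewer arguments.** Appendix A proves the theorem without invoking any result of the source, any Schur-complement criterion, or any duality theorem. Table 1 lists what is removed.

Table 1: The two proofs, claim by claim. The middle column refers to Appendices A.2 and A.1.1 of the source.

| Claim | Source | Here |
|---|---|---|
| Form of the consistent Grams | matrix square root and a projector identity | expand one square |
| Supremum, $U_{\mathrm{sk}}<\infty$ | penalty limit, via subsequences of minimizers | **Proposition 1** |
| Supremum, $U_{\mathrm{sk}}=\infty$ | separate distance argument | **Proposition 1** |
| All intermediate optima occur | continuity of the optimum, intermediate value theorem | **Proposition 1** |
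| Additive and relative regret | one argument for each | one argument for both |
| Upper endpoint is not attained | KKT conditions, necessity and sufficiency | one convexity inequality |

## 2 BACKGROUND

We keep the source's notation. A *sketch* consists of queries $\Omega\in\mathbb R^{M\times k}$ and responses $Y\in\mathbb R^{M\times k}$, with no assumption on their ranks. The Grams *consistent* with it form the set

$$\mathcal V=\{H\succeq0: H\Omega=Y\}.$$

Let $\mathcal S=\operatorname{range}(\Omega)$, let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$, and put

$$W=\Omega^\top Y,\qquad K_{\mathrm{sk}}=YW^\dagger Y^\top. \tag{1}$$

For $W\succeq0$, the pseudoinverse $W^\dagger$ inverts the nonzero eigenvalues of $W$ and keeps the zero ones. Hence $W^\dagger\succeq0$, $WW^\dagger W=W$ and $W^\dagger WW^\dagger=W^\dagger$.

Write $q_H(x)=x^\top Hx$ and $q_H^\star=\min_{\Delta_M}q_H$, and abbreviate $q_{K_{\mathrm{sk}}}$ to $q_{\mathrm{sk}}$. The two endpoints are

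$$L_{\mathrm{sk}}=\min_{\Delta_M}q_{\mathrm{sk}},\qquad U_{\mathrm{sk}}=\min_{\Delta_M\cap\mathcal S}q_{\mathrm{sk}}, \tag{2}$$

where a minimum over the empty set is $+\infty$.

## 3 RELATED WORK

**Earlier proofs.** The only proof of the full theorem that we know is the source's Appendix A.2, whose limit argument is written out in its Appendix A.1.1. The supremum alone also follows from the minimax theorem of Sion (1958), which the source applies to a bounded variant in its Proposition 4. That route leaves the exchange of minimum and supremum, which is the point at issue, to a deeper theorem.

**Positive semidefinite extensions.** Part (a) of the theorem is old. The matrix $K_{\mathrm{sk}}$ is the finite-dimensional case of the least positive extension of Krein (1947). See also Anderson & Trapp (1975) on shorted operators and Khatri & Mitra (1976) on semidefinite solutions of matrix equations. The source's projector identity is standard for Nyström approximation (Tropp et al., 2017, Proposition A.2). The square we expand is also standard. It underlies the variational formula for the least extension (Tarcsay & Titkos, 2018, Equation (3.7)), and the source uses it to handle inexact responses in its Proposition 3.

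**Penalty weights as ratios.** Choosing a penalty weight by maximizing a ratio is the device in Debreu's (1952) proof of the Finsler–Debreu lemma. Ratios of the same kind describe least exact penalty parameters (see Dolgopolik, 2016). Exact penalization aims at the constrained optimum, here $U_{\mathrm{sk}}$, which no finite weight reaches when $L_{\mathrm{sk}}<U_{\mathrm{sk}}$. We aim at each level below it, where the ratio attains its maximum.

**What is borrowed.** The theorem, the family $K_{\mathrm{sk}}+t\Pi$, and the split of the regret calculation according to whether $\lambda\in\mathcal S$ all come from the source. Our contribution is the observation that the classical ratio, taken over a sublevel set, yields the entire range in one step.

## 4 WHAT ONE RATIO PROVES

### 4.1 The theorem, at full strength

Parts (a) to (c) below are the source's Theorem 1. Part (d) is a further claim that the source attributes to that theorem and establishes in its proof, so we include it.

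**Theorem 1** (Minimax recovery; Anonymous, 2026)**.** *Let $\mathcal V\neq\varnothing$.*

*(a) The consistent Grams are*

$$\mathcal V=\{K_{\mathrm{sk}}+B: B\succeq0,\ B\Omega=0\}. \tag{3}$$

*(b) Their optima satisfy*

$$\inf_{H\in\mathcal V}q_H^\star=L_{\mathrm{sk}},\qquad \sup_{H\in\mathcal V}q_H^\star=U_{\mathrm{sk}}. \tag{4}$$

*(c) Let $\Delta_M\cap\mathcal S\ne\varnothing$, and let $\lambda_{\mathrm{sk}}$ be any minimizer of $q_{\mathrm{sk}}$ on this set. Then $q_H(\lambda_{\mathrm{sk}})=U_{\mathrm{sk}}$ for all $H\in\mathcal V$, and $\lambda_{\mathrm{sk}}$ attains*

$$\inf_{\lambda\in\Delta_M}\sup_{H\in\mathcal V}\big(q_H(\lambda)-q_H^\star\big)=U_{\mathrm{sk}}-L_{\mathrm{sk}}. \tag{5}$$

*When $L_{\mathrm{sk}}>0$, it also attains*

$$\inf_{\lambda\in\Delta_M}\sup_{H\in\mathcal V}\frac{q_H(\lambda)}{q_H^\star}=\frac{U_{\mathrm{sk}}}{L_{\mathrm{sk}}}. \tag{6}$$

*(d) The set $\{q_H^\star:H\in\mathcal V\}$ equals $[L_{\mathrm{sk}},U_{\mathrm{sk}})$ if $L_{\mathrm{sk}}<U_{\mathrm{sk}}$, and $\{L_{\mathrm{sk}}\}$ otherwise.*

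Appendix A gives the whole proof. Its central step is the following construction.

### 4.2 A consistent Gram with a prescribed optimum

**Proposition 1** (Prescribed optimum)**.** *Let $\mathcal V\ne\varnothing$ and $L_{\mathrm{sk}}\le c<U_{\mathrm{sk}}\le+\infty$. Then*

$$t_c=\max\left\{\frac{c-q_{\mathrm{sk}}(\mu)}{\|\Pi\mu\|^2}\;:\;\mu\in\Delta_M,\ q_{\mathrm{sk}}(\mu)\le c\right\} \tag{7}$$

*exists and is nonnegative, and $H=K_{\mathrm{sk}}+t_c\Pi$ is a consistent Gram with $q_H^\star=c$.*

The proof is in Appendix A.2. The ratio in (7) is the penalty weight that lifts the objective at $\mu$ to exactly $c$. The largest such weight lifts every point to at least $c$ and leaves one point at $c$.

For example, take $M=2$ and $\Omega=Y=(1,0)^\top$. Then $K_{\mathrm{sk}}=\operatorname{diag}(1,0)$, $L_{\mathrm{sk}}=0$ and $U_{\mathrm{sk}}=1$. The maximum in (7) occurs at $\mu=(c,1-c)$ and equals $c/(1-c)$. This agrees with the simplex minimum of $\operatorname{diag}(1,t)$, which is $t/(1+t)$.

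## 5 CONCLUSION AND LIMITATIONS

The range of consistent MGDA optima can be obtained without studying how a minimizer or an optimal value varies with the matrix. The original proof is only about a page long, so the saving lies mainly in the number of separate arguments and tools. Most of it comes from Proposition 1. Our completion step is classical, and our regret step merges two arguments of the source. Formula (7) is a proof device, and we make no claim about the cost of evaluating it.

## A PROOFS

Throughout, $L=L_{\mathrm{sk}}$ and $U=U_{\mathrm{sk}}$.

### A.1 Proof of Theorem 1(a)

Fix $H\in\mathcal V$ and set $B=H-K_{\mathrm{sk}}$. Since $W=\Omega^\top H\Omega\succeq0$, we have $K_{\mathrm{sk}}\succeq0$. For $x\in\mathbb R^M$ and $a=W^\dagger Y^\top x$,

$$0\le q_H(x-\Omega a)=q_H(x)-2x^\top Ya+a^\top Wa=q_B(x),$$

because $x^\top Ya=a^\top Wa=q_{\mathrm{sk}}(x)$. So $B\succeq0$. Also $\Omega^\top B\Omega=W-WW^\dagger W=0$. The Cauchy–Schwarz inequality $(y^\top Bx)^2\le q_B(y)\,q_B(x)$, applied to each column $x$ of $\Omega$ and every $y$, now gives $B\Omega=0$.

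This proves one inclusion in (3). It also shows that $K_{\mathrm{sk}}\Omega=Y$, which together with $K_{\mathrm{sk}}\succeq0$ gives the other. $\square$

By (3), $K_{\mathrm{sk}}+t\Pi\in\mathcal V$ for all $t\ge0$, and every $H\in\mathcal V$ satisfies

$$q_H\ge q_{\mathrm{sk}}\ \text{ on }\mathbb R^M,\qquad q_H=q_{\mathrm{sk}}\ \text{ on }\mathcal S,\qquad\text{and hence}\quad L\le q_H^\star\le U. \tag{8}$$

### A.2 Proof of Proposition 1 and Theorem 1(b)

The set $C=\{\mu\in\Delta_M:q_{\mathrm{sk}}(\mu)\le c\}$ is compact. It is nonempty because $c\ge L$, and it misses $\mathcal S$ because $c<U$. The ratio in (7) is therefore continuous and nonnegative on $C$, and attains a maximum $t_c\ge0$.

For $H=K_{\mathrm{sk}}+t_c\Pi\in\mathcal V$ we have

$$q_H(\mu)=q_{\mathrm{sk}}(\mu)+t_c\|\Pi\mu\|^2.$$

On $C$ this is at least $c$, with equality at a maximizer of the ratio. On $\Delta_M\setminus C$ its first term already exceeds $c$. Thus $q_H^\star=c$, which proves Proposition 1.

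All optima lie in $[L,U]$ by (8). The matrix $K_{\mathrm{sk}}$ realizes $L$, and Proposition 1 realizes every point of $[L,U)$. This gives (4). $\square$

### A.3 Proof of Theorem 1(c)

Here $U<\infty$, and (8) gives $q_H(\lambda_{\mathrm{sk}})=U$ for all $H\in\mathcal V$. Let $\phi(u,v)$ be $u-v$ for (5), or $u/v$ for (6), where $L>0$. For $u\ge0$ and $v\in[L,U]$, either function is nonincreasing in $v$ and increases without bound in $u$. For $\lambda\in\Delta_M$ put

$$R(\lambda)=\sup_{H\in\mathcal V}\phi\big(q_H(\lambda),q_H^\star\big).$$

If $\lambda\in\mathcal S$, then (8) gives $R(\lambda)=\phi(q_{\mathrm{sk}}(\lambda),L)$, attained at $H=K_{\mathrm{sk}}$. If $\lambda\notin\mathcal S$, the choice $H=K_{\mathrm{sk}}+t\Pi$ gives $R(\lambda)\ge\phi(t\|\Pi\lambda\|^2,U)$ for every $t\ge0$, so $R(\lambda)=+\infty$. Hence $\lambda_{\mathrm{sk}}$ minimizes $R$, with value $\phi(U,L)$. $\square$

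### A.4 Proof of Theorem 1(d)

Every $q_H^\star$ is finite, so after Appendix A.2 it remains only to show that $q_H^\star<U$ when $L<U<\infty$. Write $H=K_{\mathrm{sk}}+B$ as in (3), and choose $\mu\in\Delta_M$ with $q_{\mathrm{sk}}(\mu)=L$. Since $q_{\mathrm{sk}}$ is convex and $B\lambda_{\mathrm{sk}}=0$, every $s\in(0,1]$ satisfies

$$q_H^\star\le q_H\big((1-s)\lambda_{\mathrm{sk}}+s\mu\big)\le U-s(U-L)+s^2q_B(\mu).$$

The right side is less than $U$ once $s$ is small enough that $s\,q_B(\mu)<U-L$. $\square$
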